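# A Sparsity Barrier for Adaptive Weights Community Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm AWCD$_k$ of Besold and Spokoiny tests whether two vertices share a community by comparing edge densities within and between their distance-$k$ neighborhoods. Its known rate of strong consistency is nearly optimal. We show that the remaining gap cannot be closed. Consider the symmetric stochastic block model with $N$ vertices, a fixed number of communities, a constant quotient of the two Bernoulli parameters, and mean degree $d\le N^{1/3-\varepsilon}$. The critical degree for one step of AWCD$_k$ is
$$d_*=\exp\sqrt{2\log(1/r)\log N},$$
where $r\in(0,1)$ is the contrast of the model. If $d/d_*\to\infty$, a suitable radius and threshold recover the communities. If $d/d_*\to0$, then with high probability no radius and no threshold do, with the convention that a pair with a negative corrected count is not linked. We also find the threshold for a bounded, varying quotient. Finally, we show that a second step improves the rate, contrary to a statement in the original paper.

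## 1. Introduction

### 1.1. Community Detection

In a stochastic block model whose two edge probabilities have a constant quotient, exact recovery becomes possible at mean degree of order $\log N$ [1, 2, 8]. Adaptive Weights Community Detection (AWCD), due to Adamyan, Efimov and Spokoiny [4], approaches the problem by running a likelihood-ratio test for each pair of vertices. Besold and Spokoiny [5] enlarged the starting neighborhoods to radius $k$ and added a bias correction. They proved that one step of the resulting algorithm works at degree $N^{\varepsilon}$ for every small $\varepsilon>0$, if $k$ is suitably chosen. They gave no lower bounds, so it remained open whether a growing radius leads to logarithmic or polylogarithmic degree.

The closest other work is the sphere comparison of Abbe and Sandon [2, 3], which also counts edges between two spheres. They point out that the spheres are dependent and avoid the problem by splitting the edge set. AWCD does not split, and we compute what this costs. Our estimates for a single sphere follow the exploration arguments of Massoulié [7]; see also [9]. Refining an almost correct partition in a second stage is a standard idea [2, 6].

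### 1.2. Stochastic Block Model

**Definition 1.** In $\mathrm{SBM}(n,K,\theta,\rho)$, a set $V$ of $N=Kn$ vertices is divided into $K\ge2$ communities of size $n$. Edges appear independently, with probability $\theta$ for *inner* pairs (same community) and $\rho<\theta$ for *outer* pairs. We put
$$p=\frac{\theta+(K-1)\rho}{K},\qquad d=Np,\qquad r=\frac{\theta-\rho}{Kp}.$$

Throughout, $n\to\infty$ and we assume

**(A)** $K$, $C$ and $\varepsilon>0$ are fixed, $\theta/\rho\le C$, and $d\le N^{1/3-\varepsilon}$.

This is the sparse range in which radius $1$ fails. The contrast satisfies $r\le1-1/C$, and it is constant if $\theta/\rho$ is. "Whp" means with probability tending to one.

### 1.3. AWCD revisited

Let $Y$ be the adjacency matrix and $e(A,A')=\sum_{u\in A,v\in A'}Y_{uv}$. Let $C_i^t$ and $B_i^t$ be the sets of vertices at distance exactly $t$ and at most $t$ from $i$. AWCD$_k$ computes
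$$S_{ij}=e(C_i^k,C_j^k)-Y_{ij}\big(|C_i^k|+|C_j^k|\big),\qquad N_{ij}=|C_i^k|\big(|C_j^k|-\mathbb 1(i=j)\big),$$
$$\tilde\theta_{ij}=\frac{S_{ij}}{N_{ij}},\qquad \tilde\theta_{i\vee j}=\frac{S_{ii}+2S_{ij}+S_{jj}}{N_{ii}+2N_{ij}+N_{jj}},\qquad T_{ij}=\sum_{ab\in\{ii,jj,ij\}}N_{ab}\,\mathcal K(\tilde\theta_{ab},\tilde\theta_{i\vee j}).$$
Here $\mathcal K$ is the Bernoulli Kullback–Leibler divergence. The output is $W_{ij}=\mathbb 1(T_{ij}\le\lambda)$. The algorithm *succeeds* if $W_{ij}=1$ exactly for the inner pairs.

The factor $Y_{ij}$ is misprinted in the definition in [5]; we follow the proof given there. For $k=1$ the correction in [5] is smaller by one, which does not matter here. Terms with $N_{ab}=0$ are omitted. If $S_{ij}<0$, we set $T_{ij}=+\infty$.

For fixed $k\ge2$, and up to logarithms, Theorem 2 of [5] guarantees success when
$$r^{2k+1}\gg d^k/N+d^{-1/2}+N/d^{k+3/2}.$$
Our contributions, all under (A), are:

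- the exact order of this threshold, for fixed or growing $k\ge 2$ with $d^k=o(N)$;
- a matching lower bound for all radii and thresholds simultaneously, which gives the barrier $d_*$;
- a proof that, for constant $\theta/\rho$, a second step improves the rate.

Section 2 states the results and Section 3 contains the proofs. Appendix A derives the explicit rates.

## 2. Results

### 2.1. The exact rate for a given radius

Put
$$\Lambda_k=r^{2k+1}\min\{d,\ d^{k+2}/N\},\qquad \Gamma_k=(r^2d)^{2k+1}/N .$$

**Theorem 1.** Assume (A), and let $k=k(n)\ge2$ satisfy $d^k=o(N)$.

1. If $\Lambda_k\to\infty$, then AWCD$_k$ with $\lambda=\kappa\Gamma_k$ succeeds whp, for a constant $\kappa=\kappa(K)>0$.
2. If $\Lambda_k\to0$, then whp AWCD$_k$ fails for every $\lambda$.

For fixed $k$ and constant $\theta/\rho$, the threshold is therefore $\theta\asymp n^{-(k+1)/(k+2)}$. The exponent obtained in [5] is $(2k+1)/(2k+3)$.

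### 2.2. The barrier over all radii

**Theorem 2.** Assume (A), and put $\Lambda=\sup_{k\ge2}\Lambda_k$.

1. If $\Lambda\to\infty$, there are deterministic $k(n)$ and $\lambda(n)$ for which AWCD$_k$ succeeds whp.
2. If $\Lambda\to0$, then whp AWCD$_k$ fails for all $k\ge1$ and $\lambda\in\mathbb R$ simultaneously.

**Corollary 1.** Assume (A) with constant $\theta/\rho$, and put $d_*=\exp\sqrt{2\log(1/r)\log N}$. If $d/d_*\to\infty$, conclusion 1 of Theorem 2 holds. If $d/d_*\to0$, conclusion 2 holds.

In particular, one step of AWCD$_k$ fails at every polylogarithmic degree, even if $k$ and $\lambda$ are chosen with knowledge of the graph and the true communities.

**Remark 1.** Two effects combine. Paths of length three distort the counts of their endpoints unless $k\ge\log_dN-O(1)$. At such radii, with $d^{k+1}\gg N\gg d^k$, a typical pair has
$$\tilde\theta_{ij}-\tilde\theta_{ii}\approx p\,\big(2/d-Kr^{2k+1}\mathbb 1(ij\text{ outer})\big).$$
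The bias $2/d$ does not decay with $k$, and its sign is opposite to that of the signal. Once it dominates, outer pairs look more homogeneous than inner pairs. Solving $r^{2\log_dN}=1/d$ gives $d_*$.

**Remark 2.** For $d^k\le0.9N$, the pairs that witness failure are non-adjacent. At these radii the lower bounds therefore also hold without the correction, and for any other correction that acts only on adjacent pairs. The convention for negative counts is needed only when $d^{k-1}\ge N(\log d-O(1))$, where typical spheres have already shrunk to $O(N/d)$ vertices.

### 2.3. A second step

It is stated in [5, Section 2.2], with reference to a simulation, that iteration does not improve the rate. For $k\ge2$ it does. By a *second step* we mean the plain update of [5, Algorithm 1]: replace $C_i^k$ by $\{u:W_{iu}=1\}$, omit the correction, and use a threshold $\lambda_2$.

**Theorem 3.** Assume (A) with constant $\theta/\rho$. Let $k=k(n)\ge2$ satisfy $d^k=o(N)$ and $r^{2k+1}d\to\infty$. Run AWCD$_k$ with $\lambda=\kappa\Gamma_k$, followed by a second step. The result is correct whp in each of these cases:

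1. $\Gamma_k\ge\log^5N$ and $\lambda_2=\kappa'Nd$, for a small constant $\kappa'>0$;
2. $\Gamma_k^3\ge Nd\log^9N$ and $\lambda_2=\lambda$.

The table lists the resulting degrees under (A), for constant $\theta/\rho$. The first column assumes $d^k=o(N)$.

| | fixed $k\ge2$ | suitable $k$ |
|---|---|---|
| one step, sufficient by [5] | $N^{2/(2k+3)}(\log N)^{1/(2k+3)}$ | $N^{\varepsilon}$ |
| one step, **exact threshold** | $N^{1/(k+2)}$ | $d_*$ |
| two steps with $\lambda_2=\lambda$, sufficient | $N^{2/(3k+1)}\log N$ | $d_*^{\beta}$, $\beta>\sqrt{2/3}$ |
| two steps, sufficient | $N^{1/(2k+1)}\log^2N$ | $d_*^{\beta}$, $\beta>1/\sqrt2$ |

For fixed $k\ge4$, the second step gains a power of $N$ even with an unchanged threshold. We do not claim that the two-step rates are optimal.

## 3. Proofs

All statistics are nonnegative, so an outer pair with $T_{ij}=0$ excludes success. If $C_i^k=\emptyset$, then $T_{ij}=0$ for all $j$ not adjacent to $i$. For $d\le\frac12\log N$ there is whp an isolated vertex, and all radii fail. We may thus assume $d>\frac12\log N$. The maximal degree $\Delta$ is then $O(d)$ whp. Note also that $\theta\le Kp$ and $p\le d^{-2}$.

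For $u$ in community $\alpha$, put $x_u=\sqrt K(e_\alpha-\mathbf 1/K)\in\mathbb R^K$, and let $M(A)=\sum_{u\in A}x_u$. The edge probabilities are $p_{uv}=p(1+r\langle x_u,x_v\rangle)$, where $\langle x_u,x_v\rangle$ equals $K-1$ for inner pairs and $-1$ for outer pairs. We have $M(V)=0$ and $\sum_ux_u\langle x_u,z\rangle=Nz$ for $z\perp\mathbf 1$. For fixed sets,
$$\mathbb E\,e(A,A')=p|A||A'|+pr\langle M(A),M(A')\rangle-\theta|A\cap A'|.\tag{1}$$
We write
$$c_t=\frac{d^t}{N},\quad \bar r=\max\{r,d^{-1/3}\},\quad q(c)=1-e^{-c},\quad g(c)=\frac{c}{e^c-1},\quad y_{ij}=\frac{\tilde\theta_{ij}}p-1 .$$

To *expose* a set means to reveal all pairs that meet it. Exposing $B_i^a\cup B_j^b$ determines $B_i^{a+1}$ and $B_j^{b+1}$, and leaves the other pairs independent. Suppose $Z$ is conditionally a sum of independent $[0,2]$-valued variables with mean $\mu$. By Bernstein's inequality [10, Theorem 2.8.4], with probability at least $1-2e^{-L}$,
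$$Z=\mu+O(\sqrt{L\mu}+L).\tag{2}$$

We sometimes *plant* an edge or a path of length three inside a community, that is, condition on its presence. This changes the means in (2) by $O(1)$, so Lemmas 2 and 3 below remain valid. If a property holds whp for the planted copy, then whp some copy in the unconditioned graph has it. Indeed, the number of copies is concentrated by Chebyshev's inequality, and the expected number lacking the property is of smaller order.

**Lemma 1.** Let the two local communities have sizes $s_i,s_j\to\infty$ with $s_i/s_j\to1$.

(a) If $\tilde\theta_{ii},\tilde\theta_{jj},\tilde\theta_{ij}\in[0,\frac12]$ have maximum $\tau$ and range $\omega$, then $T_{ij}\asymp s_is_j\,\omega^2/\tau$.

(b) If $y=\max|y_{ab}|\to0$, then with $\xi=y+p+(s_i/s_j-1)^2+1/s_i$,
$$\sqrt{T_{ij}}=\sqrt{\tfrac38ps_is_j}\,\Big(|y_{ij}-y_{ii}|(1+O(\xi))+O(|y_{ii}-y_{jj}|)\Big).$$

*Proof.* The pooled estimate is an average with weights $(\frac14,\frac14,\frac12)+o(1)$. It therefore lies in $[\tau/5,\tau]$, and it differs from one of the three estimates by at least $\omega/2$. Part (a) follows from
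$$\frac{(x-z)^2}{2\max\{x,z\}}\le\mathcal K(x,z)\le\frac{(x-z)^2}{z(1-z)}.$$
In (b), $\mathcal K(x,z)=(1+O(y+p))(x-z)^2/(2p)$. Up to a factor $1+O(y+p)$, $\sqrt{T_{ij}}$ is thus a seminorm of $(y_{ii},y_{jj},y_{ij})$. Replacing $y_{jj}$ by $y_{ii}$ costs the last error term. Now use $N_{ii}+N_{jj}=2s_is_j(1+O(\xi))$. ∎

Call $k=k(n)$ *central* if $c_{k+1}\gtrsim1$, $c_k\le d^{1/4}$ and $r^{2k+1}d\to0$. Then $k\ge3$ by (A), and
$$\bar r^{2k+1}=o(1/d),\qquad \bar r^k\le d^{-3/7},\qquad \bar r^{2k-1}\le d^{-5/7},\qquad \bar r^{k+1}=o(d^{-1/2}).\tag{3}$$
Write $-\log(1-p_{uv})=p'(1+r'\langle x_u,x_v\rangle)$, where $p'=p(1+O(p))$ and $p'r'=pr(1+O(p))$. Put
$$d_i=|C_i^1|,\qquad a_i=p'|C_i^{k-1}|,\qquad \mu_i=M(C_i^k)/|C_i^k|.$$

**Lemma 2.** (a) Let $1\le L=o(\bar r^2d)$ and $\delta\to0$. With probability $1-O(e^{-L})$, we have $d_i=d+O(\sqrt{Ld})$, and for all $t\ge1$ with $c_t\le\delta$,
$$|C_i^t|=d_id^{t-1}\big(1+O(c_t+\sqrt L/d)\big),\qquad M(C_i^t)=(rd)^tx_i+o((\bar rd)^t).$$

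(b) Let $k$ be central, $c=c_k$, $1\le L\le\log^2d$ and $R_i=V\setminus B_i^k$. With probability $1-O(e^{-L})$,
$$a_i=\frac{cd_i}d\Big(1+O\Big(\frac{(1+c)\sqrt L}d\Big)\Big),\qquad |C_i^k|=Nq(a_i)(1+O(d^{-3/4})),\qquad \mu_i=g(c)r^kx_i+o(\bar r^k),$$
$$|R_i|=(1+o(1))Ne^{-c}+O(\sqrt{LN}),\qquad |M(R_i)|\lesssim Ne^{-c}c\,\bar r^k+\sqrt{LN}.$$
In particular $a_i=c+o(\min\{1,c\})$. If also $c_{k+1}>d^{1/4}$ and $L\to\infty$, then $|V\setminus B_i^{k+1}|\le Nd^{-3}$ whp.

*Proof.* Expose $B_i^{t-2}$, and put $B=B_i^{t-1}$ and $F=C_i^{t-1}$. Each $v\notin B$ joins $C_i^t$ independently, with probability
$$\pi_v(F)=1-\prod_{u\in F}(1-p_{uv})=q(a)+e^{-a}(z_v+O(z_v^2)),\tag{4}$$
where $a=p'|F|$ and $z_v=p'r'\langle x_v,M(F)\rangle$.

Assume inductively that $d^l/2\le|C_i^l|\le2d^l$ and $|M(C_i^l)|\le2\sqrt K(\bar rd)^l$ for $l<t$. Then $a\asymp c_t$, $|B|\lesssim Nc_t/d$, $|M(B)|\lesssim(\bar rd)^{t-1}$ and $|z_v|\lesssim\zeta:=c_t\bar r^t$. In both parts $\zeta=o(1)$. Summing (4) over $v\notin B$ gives the conditional means
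$$\mathbb E|C_i^t|=Nq(a)\big(1+O(c_t/d+\min\{1,c_t\}\bar r^{2t})\big),$$
$$\mathbb EM(C_i^t)=e^{-a}\Big[rd\,M(F)+O\big((\bar rd)^t(p+c_t/d+\zeta)\big)\Big]+O\big(q(a)(\bar rd)^{t-1}\big).$$

For (a), apply (2) in each community, with $tL$ in place of $L$. This gives
$$|C_i^t|=d|F|(1+O(c_t))+O(\sqrt{tLd^t}),\qquad M(C_i^t)=rd\,M(F)+O\big(c_t(\bar rd)^t+\sqrt{tLd^t}\big).$$
The accumulated relative error in the size, from $t=2$ on, is $O(c_t+\sqrt L/d)$. The accumulated error in $M(C_i^t)/(\bar rd)^t$ is $O(c_t+\sqrt{L/(\bar r^2d)})$. This closes the induction.

For (b), part (a) applies up to $k-1$, since $c_{k-1}\le d^{-3/4}$. Use the two means at $t=k$, together with (2) and (3). The errors in $\mu_i$ are $o(\bar r^k)$ because $c=o(\bar rd)$ and $Nq(c)\gtrsim d^{k-1/4}$. The claims on $R_i$ follow by summing $1-\pi_v(F)$ instead.

Finally, since $\mu_i\to0$, a vertex of $R_i$ has no neighbor in $C_i^k$ with probability at most $\exp(-p|C_i^k|/2)$. If $c_{k+1}>d^{1/4}$, then $p|C_i^k|\gtrsim d^{1/4}$, and Markov's inequality applies. ∎

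As in [5], we separate the edges already seen by the exploration from the rest. For $i\ne j$ put
$$B=B_i^{k-1}\cup B_j^{k-1},\quad H_i=C_i^k\cap B_j^{k-1},\quad X_i=C_i^k\cap C_j^{k-1},\quad A_i=C_i^k\setminus H_i,$$
and define $H_j,X_j,A_j$ symmetrically. A vertex of $H_i$ with a neighbor in $C_j^k$ lies in $X_i$. Every neighbor of $X_i$ outside $B$ lies in $A_j$. Hence $e(C_i^k,C_j^k)=e(A_i,A_j)+D_{ij}$, where
$$\begin{aligned}D_{ij}&=e(X_i,V\setminus B)+e(X_j,V\setminus B)+e(X_i,X_j)\\&=e(X_i,C_j^k)+e(X_j,C_i^k)-e(X_i,X_j).\end{aligned}\tag{5}$$
Let $h=|H_i|+|H_j|$, $\chi=|X_i|+|X_j|$, $s=Nq(c_k)$ and $\Sigma=ps^2$.

**Lemma 3.** Let $k\ge2$ satisfy $c_k=o(1)$ or be central, with $L$ as in the corresponding part of Lemma 2. Put $\mathcal E=\sqrt{L\Sigma}+L+pd^{2k-2}+\bar r^{k+1}psh$. With probability $1-O(e^{-L})$,
$$\begin{aligned}S_{ii}&=pN_{ii}(1+r|\mu_i|^2)+O(\sqrt{L\Sigma}+L),\\ e(A_i,A_j)&=pN_{ij}(1+r\langle\mu_i,\mu_j\rangle)-p|H_i||C_j^k|-p|H_j||C_i^k|+O(\mathcal E),\\ D_{ij}&=d\chi+O(\mathcal E+\sqrt{Ld\chi}),\qquad e(X_i,X_j)\lesssim pd^{2k-2}+L .\end{aligned}$$

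*Proof.* Lemma 2 gives $|C_i^k|\sim s$, $|\mu_i|\lesssim\bar r^k$ and $h\le2|B|\lesssim d^{k-1}$. The first line follows from (1) and (2) after exposing $B_i^{k-1}$. The second follows in the same way after exposing $B$, using $|M(A_i)-M(C_i^k)|\lesssim h$.

For the third line, expose $B_i^{k-2}\cup B_j^{k-2}$. The pairs between $C_j^{k-1}\setminus B_i^{k-1}\supseteq X_i$ and $C_i^{k-1}\setminus B_j^{k-1}\supseteq X_j$ are still unrevealed, so (2) bounds $e(X_i,X_j)$. Next reveal all pairs inside $B$. This determines $X_i$ and leaves the pairs between $X_i$ and $V\setminus B$ unrevealed. Thus $e(X_i,V\setminus B)$ has conditional mean $|X_i|(d-O(p|B|))$, and (2) applies again. ∎

**Lemma 4.** For $i\ne j$, $\ \mathbb E|B_i^a\cap B_j^b|\lesssim d^{a+b}/N$.

*Proof.* Let $u$ lie in the intersection. Take a geodesic from $i$ to $u$, and follow a geodesic from $j$ to $u$ until it meets the first one. This gives a tree with legs of lengths $a',b',l$ ending at $i,j,u$, where $a'+l\le a$, $b'+l\le b$ and $a'+b'\ge1$. The expected number of such trees is at most $\theta d^{a'+b'+l-1}$. Sum over $a',b',l$. ∎

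**Lemma 5.** Let $k$ be central, $c=c_k$ and $L\to\infty$ with $L\le\log^2d$. Put
$$\eta=d^{-2/3}+\bar r^{k+1}+\sqrt{L/(q(c)d^{k-1})}.$$
For a fixed pair $i\ne j$, whp both $|X_i|$ and $|H_i|$ equal $q(a_i)|C_j^{k-1}|(1+O(\eta))$, and
$$y_{ii}=r|\mu_i|^2+O\Big(\frac{(1+c)\eta}d\Big),\qquad y_{ij}=r\langle\mu_i,\mu_j\rangle+\frac{g(a_i)+g(a_j)}d+O\Big(\frac{(1+c)\eta}d\Big).$$

*Proof.* Write $q=q(c)$. We have $c/q\le1+c$ and $qd^{k-1}\gtrsim d$, so $\eta\to0$. Put
$$\Omega=|B_i^{k-1}\cap B_j^{k-1}|+|B_i^k\cap B_j^{k-2}|+d\,|B_i^{k-1}\cap B_j^{k-2}|.$$
Lemma 4 gives $\mathbb E\Omega\lesssim d^{2k-2}/N\lesssim d^{-3/4}qd^{k-1}$. Hence $\Omega\le\eta qd^{k-1}$ whp.

Expose $B_i^{k-2}\cup B_j^{k-2}$. Let $Z$ count the vertices of $C_j^{k-1}\setminus B_i^{k-1}$ with a neighbor in $C_i^{k-1}\setminus B_j^{k-2}$. Then $Z\le|X_i|\le|H_i|\le Z+O(\Omega)$. Conditionally, $Z$ is a sum of independent indicators. By (4), its mean is
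$$\sum_{u\in C_j^{k-1}}\pi_u(C_i^{k-1})+O(\Omega)=q(a_i)|C_j^{k-1}|\big(1+O(\bar r^{2k-1})\big)+O(\Omega).$$
Now (2) and (3) give the first claim. Consequently,
$$d|X_i|-p|H_i||C_j^k|=Nq(a_i)\,a_j\big(e^{-a_j}+O(\eta)\big).$$
Dividing by $pN_{ij}=Nd\,q(a_i)q(a_j)(1+O(\eta))$ yields $g(a_j)/d+O((1+c)\eta/d)$.

The pair is non-adjacent whp, so it remains to bound the errors of Lemma 3, divided by $\Sigma=q^2Nd$. We have
$$\sqrt{L/\Sigma}\le\frac{\sqrt{1+c}\,\eta}d,\qquad \frac{pd^{2k-2}}\Sigma\le\frac{(1+c)^2}{d^2},\qquad \frac{\bar r^{k+1}psh}\Sigma\lesssim\frac{c\eta}d,\qquad d\chi\lesssim\Sigma .$$
Each error is therefore $O((1+c)\eta/d)$. ∎

### Proof of Theorem 1(2) and Theorem 2(2)

It suffices to find an inner pair whose statistic is at least that of some outer pair. For $k=1$, a fixed outer pair has $S_{ii}=S_{jj}=S_{ij}=0$ with probability $1-O(d^3/N)$, and then $T_{ij}=0$.

For $k\ge2$ we distinguish five cases. We pass to subsequences on which the finitely many quantities that define them converge in $[0,\infty]$. We take $L=\log^2d$ except in Case 2.

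**Case 1: $c_{k+1}\to\gamma<\infty$.** For $\gamma=0$ we treat all $k\ge2$ with $c_{k+1}\le\delta$ at once, where $\delta\to0$ is given. The union bound is valid because there are at most $\log N\le2d$ radii. For $\gamma>0$, the radius is central.

In Lemma 3 we have $ps\le c_{k+1}$ and $pd^{2k-2}=c_{k+1}d^{k-2}$. Also $L\Sigma\le Lc_{k+1}d^k=o(d^{2k-2})$, using (A) when $k=2$. The signal is at most of order
$$\Sigma\bar r^{2k+1}\lesssim(\Lambda_k+d^{-2/3})d^{k-1}=o(d^{k-1}).$$
So for a non-adjacent pair with $c_{k+1}h=o(d^{k-1})$,
$$S_{ii}=pN_{ii}+o(d^{k-1}),\qquad S_{ij}=pN_{ij}+(1+o(1))d\chi+o(d^{k-1}).\tag{6}$$
The condition on $h$ is automatic when $\gamma=0$.

A fixed pair has $|X_i|,|H_i|=(\gamma+o(1))d^{k-2}$ whp. For $\gamma>0$ this is Lemma 5. For $\gamma=0$, Lemma 4 gives $\mathbb P(h>\sqrt{c_{k+1}}\,d^{k-2})\lesssim\sqrt{c_{k+1}}$, and these probabilities sum to $o(1)$.

Now plant a path $i,v,w,j$ by adding it to an unconditioned graph $G'$, whose spheres and balls we mark with primes. Whp $G'$ has no edges among these four vertices. A geodesic starting at $i$ or $j$ uses only edges of $G'$ after its last visit to the four vertices. Hence $X_i$ contains the two disjoint sets
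$$X_i'\setminus\big(B_v'^{\,k-2}\cup B_w'^{\,k-2}\big)\qquad\text{and}\qquad C_w'^{\,k-2}\setminus\big(B_i'^{\,k-1}\cup B_v'^{\,k-1}\cup B_j'^{\,k-1}\big).$$
By Lemma 4, the removed parts have expected size $O(c_{k-1}d^{k-2})$. By Markov's inequality as above, they are $o(d^{k-2})$, simultaneously in $k$. Thus $|X_i|\ge(\gamma+1-o(1))d^{k-2}$, and likewise for $X_j$.

Moreover, with $z$ running over the four vertices,
$$H_i\subseteq\bigcup_zB_z'^{\,k-2}\ \cup\ \bigcup_{z\ne j}\big(B_z'^{\,k}\cap B_j'^{\,k-1}\big).$$
This set has expected size $O(d^{k-2})$. So $h=o(d^{k-1})$ whp when $\gamma>0$, and (6) applies.

Put $b=d^{k-1}/s^2$. All diagonal estimates equal $p+o(b)$, and
$$\tilde\theta_{ij}=p+(2\gamma+o(1))b\ \text{ for a fixed outer pair},\qquad \tilde\theta_{ij}\ge p+(2\gamma+2-o(1))b\ \text{ for the planted pair}.$$
All estimates are $O(\Delta/s)=o(1)$. If $\gamma=0$, Lemma 1(a) shows that the outer statistic is $o(s^2b^2/(p+b))$, while the inner one is $\gtrsim s^2b^2/(p+b)$. If $\gamma>0$, all $y_{ab}$ tend to zero. By Lemma 1(b), the inner statistic is then larger by a factor of at least $(1+1/\gamma)^2-o(1)$.

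**Case 2: $c_{k+1}\to\infty$ and $c=c_k\le0.9$.** The radius is central. Let $L\to\infty$ with $L\le\log^2d$ and $L=o(c_{k+1})$. Since $q(c)d^{k-1}\gtrsim c_{k+1}d$, we get $\eta=o(d^{-1/2})$. By Markov's inequality, whp the conclusions of Lemmas 2 and 5 hold for all but $o(N^2)$ pairs.

Take such a pair with $|d_i-d|,|d_j-d|\le2\sqrt d$. Then $a_i=c\,(d_i/d+o(d^{-1/2}))$, and
$$y_{ij}-y_{ii}=\frac{g(a_i)+g(a_j)}d-Kg(c)^2r^{2k+1}\mathbb 1(ij\text{ outer})+o(d^{-3/2}+r^{2k+1}).$$
This is positive, and $y_{ii}-y_{jj}=o(d^{-3/2}+r^{2k+1})$. Apply Lemma 1(b), in which $\xi=O(1/d)$. Use $q(a)g(a)=ae^{-a}$ and $g(a_i)+g(a_j)=2\sqrt{g(a_i)g(a_j)}\,(1+O(1/d))$. The result is
$$\sqrt{T_{ij}}=ce^{-c}\sqrt{\frac{3N}{2d}}\Big[1+(1-c)\frac{d_i+d_j-2d}{2d}-\frac K2g(c)r^{2k+1}d\,\mathbb 1(ij\text{ outer})+o\big(d^{-1/2}+r^{2k+1}d\big)\Big].$$

By the central limit theorem and Chebyshev's inequality, whp a positive fraction of each community has degree in $[d+\sqrt d,\,d+2\sqrt d]$. The same holds for $[d-\sqrt d,\,d]$. Choose an inner pair from the first window and an outer pair from the second. The inner bracket exceeds the outer one by at least a constant multiple of $d^{-1/2}+r^{2k+1}d$.

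**Case 3: $0.9<c=c_k\le d^{1/4}$.** The radius is central and $(1+c)\eta\to0$. Write $q=q(c)$. All diagonal terms $y_{ii}$ are $o(1/d)$. By Lemma 5, a fixed outer pair has $y_{ij}=(2g(c)+o(1))/d$.

Plant an edge $ij$. Then $H_i=X_i\subseteq C_j^{k-1}$, and by Lemma 2(b),
$$0\le d|X_i|-p|H_i||C_j^k|=d|X_i|\big(1-|C_j^k|/N\big)\le N(ce^{-c}+o(1)).$$
The errors and the signal term in Lemma 3 are $o(N)$. The correction subtracts $(2q+o(1))N$. Hence $y_{ij}=O(1/d)$ and
$$-y_{ij}\ge\frac{2(q-ce^{-c})-o(1)}{q^2d}.$$
We have $g(c)=qce^{-c}/q^2$. Since $q>1-e^{-0.9}$,
$$q-ce^{-c}-qce^{-c}\ge q-(1+q)/e>0.007 .$$
By Lemma 1(b), the planted inner pair has the larger statistic.

**Case 4: $c_k>d^{1/4}$ and $e^{c_{k-1}}=O(d)$.** Here $t=k-1$ is central. Put $c=c_t$, $R_i=V\setminus B_i^t$ and $\sigma=Ne^{-c}\gtrsim N/d$. Lemma 2(b) and (3) give
$$|R_i|\sim\sigma,\qquad pr|M(R_i)|^2=o(\sigma),\qquad |R_i\setminus C_i^k|\le Nd^{-3}.$$
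Replacing $C_i^k$ by $R_i$ therefore changes all edge counts and all $pN_{ab}$ by $o(\sigma)$. The fluctuations in (2) are $O(\sqrt{Lp}\,\sigma+L)=o(\sigma)$. Exposing $B_i^{t-1}$ gives $S_{ii}=pN_{ii}+o(\sigma)$.

For a planted edge, $R_i$ and $R_j$ are both disjoint from $B_i^{t-1}\cup B_j^{t-1}$. Exposing this union and subtracting the correction gives
$$S_{ij}=pN_{ij}-(2+o(1))\sigma .$$

For a fixed outer pair, the set $J_i=R_i\cap B_j^{t-1}$ sends no edges to $R_j$. Thus $e(R_i,R_j)=e(R_i\setminus J_i,R_j\setminus J_j)$, and these pairs are unrevealed. Lemma 5 at radius $t$ gives
$$p|J_i|\le p\big(|C_j^{t-1}|-|C_i^t\cap C_j^{t-1}|+|B_j^{t-2}|\big)\le ce^{-c}+o(1).$$
In particular $p|J_i|^2=o(\sigma)$. By (1) and (2),
$$|S_{ij}-pN_{ij}|\le(2ce^{-c}+o(1))\sigma .$$

Note that $\sigma/(p\sigma^2)=e^c/d$. If $e^c=o(d)$, Lemma 1(b) and $ce^{-c}\le1/e$ show that the inner statistic is the larger one. If $e^c\asymp d$, then $ce^{-c}\to0$. By Lemma 1(a), the outer statistic is $o(p\sigma^2)$, while the inner one is infinite or $\gtrsim p\sigma^2$.

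**Case 5: all remaining radii at once.** Let $m=\lfloor\log_dN\rfloor$, and let $t_0$ be the first index with $e^{c_{t_0}}/d\to\infty$. Then $t_0\in\{m+1,m+2\}$. We treat all $k>t_0$.

Plant an edge $ij$ and put $R^t=V\setminus(B_i^t\cap B_j^t)$. Apply Lemma 2(b) at $t_0$ if $c_{t_0}\le d^{1/4}$, and at $t_0-1$ otherwise. Whp $|R^{t_0}|\le\delta N/d$, for some deterministic $\delta\to0$.

Exposing $B_i^{t-1}\cup B_j^{t-1}$ determines $R^t$ and reveals no pair inside it. So the conditional probability that $e(R^t,R^t)>|R^t|/4$ is at most $4\theta|R^t|$. Summing over $t$, whp this happens for no $t\ge t_0$ with $|R^t|\le4^{t_0-t}\delta N/d$.

We may assume that there is no isolated vertex. All neighbors of $R^{t+1}$ lie in $R^t$, so $|R^{t+1}|\le e(R^t,R^t)$. By induction,
$$|R^{t+1}|\le e(R^t,R^t)\le|R^t|/4\qquad\text{for all }t\ge t_0 .$$
For $k=t+1$ we have $R^t\setminus R^{t+1}\subseteq C_i^k\cup C_j^k\subseteq R^t$, and therefore $S_{ij}\le-|R^t|/2$. Either $T_{ij}=\infty$ or $C_i^k=\emptyset$, and both exclude success.

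**Conclusion.** Theorem 1(2) follows from Cases 1 and 2. For Theorem 2(2), Case 1 with $\delta=1/d$ covers all $2\le k\le m-2$, and Case 5 covers all $k>t_0$. Each of the at most four radii in between falls under one of Cases 1–4. ∎

The positive results need a bound on $D_{ij}$ that holds for every pair.

**Lemma 6.** Let $k\ge2$, $c_k=o(1)$ and $d\ge\log^4N$. Put $\tilde D_{ij}=D_{ij}-Y_{ij}(|C_i^k|+|C_j^k|)$. Whp, for all $i\ne j$,
$$|\tilde D_{ij}|\lesssim d^{k-1}+d^{2k}/N .$$
If $i$ and $j$ are at distance at least $2\ell\ge2$, then also $|\tilde D_{ij}|\lesssim d^{k-\ell}\log N+d^{2k}/N$.

*Proof.* Whp $\Delta\le d+O(\sqrt{d\log N})$, so $\Delta^t\lesssim d^t$ for $t\le2k$. For $a\in\{0,1\}$ put $Z_t=|C_j^t\cap B_i^{t+a}|$. A vertex counted by $Z_t$ has a neighbor either in $C_j^{t-1}\cap B_i^{t+a-1}$ or in $F=C_j^{t-1}\setminus B_i^{t+a-1}$. Hence
$$Z_t\le\Delta Z_{t-1}+Q_t,\qquad Q_t=\sum_{l=t+a-1}^{t+a}e\big(F,\ C_i^l\setminus B_j^{t-1}\big).$$
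After exposing $B_i^{l-1}\cup B_j^{t-2}$, the $l$-th term is a sum of independent indicators with mean $O(d^{2t+1}/N)$. By (2), whp $Q_t\lesssim d^{2t+1}/N+\log N$ for all pairs and all $t<k$. For $t=1$ the mean $\mu$ is $O(N^{-3\varepsilon})$. Such a sum reaches an integer $z$ with probability at most $\mu^z$, so $Q_1\lesssim1$ for all pairs. Thus $Z_0=0$ implies
$$Z_{k-1}\lesssim d^{k-2}+d^{2k-1}/N,$$
and $Z_{\ell-1}=\dots=Z_0=0$ implies $Z_{k-1}\lesssim d^{k-1-\ell}\log N+d^{2k-1}/N$.

For a non-adjacent pair take $a=1$. Then $|X_i|\le Z_{k-1}$ and $0\le D_{ij}\le\Delta\chi$, which gives both claims.

For an adjacent pair take $a=0$. Now $X_i=C_j^{k-1}\setminus B_i^{k-1}$, so
$$e(X_i,C_j^k)=e(C_j^{k-1},C_j^k)-O(\Delta Z_{k-1}).$$
Reveal the pairs from $C_j^{k-1}$ to $V\setminus B_j^{k-1}$ one vertex at a time. The difference $e(C_j^{k-1},C_j^k)-|C_j^k|$ counts edges to vertices that were already discovered. There are $O(d^{2k-1})$ such trials, each with conditional success probability at most $\theta$. By binomial domination, the difference is $O(d^{2k}/N+\log N)$ for all $j$. Conclude with the second line of (5) and the bound on $e(X_i,X_j)$ in Lemma 3. ∎

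### Proof of Theorem 1(1) and Theorem 2(1)

The hypothesis of Theorem 1(1) gives $d^{2k+1}\ge N$ and $r^{2k+1}d\ge1$. Hence $\bar r=r$, and
$$\log d\ge(2k+1)\log(1/r)\gtrsim\log N/\log d .$$
So $d$ exceeds every power of $\log N$. Apply Lemmas 2(a) and 3 to all pairs with $L=10\log N$. We have $h\lesssim d^{k-1}$ and $\Sigma\sim d^{2k+1}/N$. With $\tilde D_{ii}=0$, whp and uniformly in $i,j$,
$$y_{ij}=r^{2k+1}\big(\langle x_i,x_j\rangle+o(1)\big)+O\Big(\frac1d+\sqrt{\frac L\Sigma}+\frac L\Sigma+\frac{|\tilde D_{ij}|}\Sigma\Big).\tag{7}$$

Suppose the last term is $o(r^{2k+1})$ for $ii$, $jj$ and $ij$. Since $r\le1-1/C$, all three estimates are of order $p$. Lemma 1(a) then gives $T_{ij}\asymp\Gamma_k$ for an outer pair and $T_{ij}=o(\Gamma_k)$ for an inner pair. Thus $\lambda=\kappa\Gamma_k$ classifies the pair correctly.

Put $\epsilon_k=1/d+N/d^{k+2}$, which is $o(r^{2k+1})$ by hypothesis. Lemma 6 gives $|\tilde D_{ij}|/\Sigma\lesssim\epsilon_k$. Also $L/\Sigma\lesssim\epsilon_k^2$. For $k\ge3$ this follows from $\epsilon_k^2\ge N/d^{k+3}$. For $k=2$ it follows from $\epsilon_k^2\ge N^2/d^8$ and (A). This proves Theorem 1(1).

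For Theorem 2(1), note that $\Lambda_k$ decreases for $k\ge m$. So $\Lambda=\Lambda_k$ for some $k$ with $d^k\le N$. If $d^k\le N/\sqrt\Lambda$, use radius $k$; this always applies when $k=2$, since $\Lambda\le d$. Otherwise use radius $k-1$, for which $d^{k-1}\le N/d$ and $\Lambda_{k-1}\ge r^{2k+1}d/\sqrt\Lambda\ge\sqrt\Lambda$. ∎

### Proof of Theorem 3

In both cases $\Gamma_k\ge\log^5N$, so $d^{2k+1}\ge N$. As above, (7) holds, and $1/d$ and $\sqrt{L/\Sigma}$ are $o(r^{2k+1})$.

Let $\ell$ be the least positive integer with $d^{k-\ell}\log^2N\le r^{2k+1}d^{2k+1}/N$. Then $\ell\le k$. By Lemma 6, the first step classifies all pairs at distance at least $2\ell$ correctly. Each row of $W$ therefore has $O(d^{2\ell-1})$ errors. If $\ell\ge2$, minimality gives $d^{2\ell-1}\le N\log^4N/\Gamma_k$. So each new local community differs from the true one in $O(\delta N)$ vertices, where
$$\delta=p+\log^4N/\Gamma_k\to0 .$$

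These vertices affect $O(\delta Nd)$ edges. By (2), the edge counts between true communities deviate from their means by $O(\sqrt{Nd\log N})$. In the second step, therefore,
$$\tilde\theta_{ij}=p_{ij}+O\Big(p\delta+p\sqrt{\log N/(Nd)}\Big)$$
uniformly, where $p_{ii}=\theta$. Lemma 1(a) gives $T_{ij}\asymp Nd$ for outer pairs and $T_{ij}\lesssim Nd\delta^2+\log N$ for inner pairs. This proves case 1.

In case 2 we have $Nd\delta^2\lesssim d^3/N+Nd\log^8N/\Gamma_k^2=o(\Gamma_k)$. Also $\Gamma_k\le c_k^2Nd=o(Nd)$. Hence $\lambda_2=\kappa\Gamma_k$ separates inner from outer pairs as well. ∎

## Appendix A. Equivalent formulations of the rates

*Proof of Corollary 1.* As before, we may assume $d>\frac12\log N$. For $k\le m-3$ we have $\Lambda_k\le1/d$. For $k\ge m-2$ we have $\Lambda_k\lesssim\Lambda_m=r^{2m+1}d$, because $r$ is constant. Finally,
$$\log\Lambda_m=\log d-\frac{\log^2d_*}{\log d}+O(1)=\Big(1+\frac{\log d_*}{\log d}\Big)\log\frac d{d_*}+O(1).$$
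So $\Lambda\to\infty$ if $d/d_*\to\infty$, and $\Lambda\to0$ if $d/d_*\to0$. ∎

*Two steps.* Let $d=d_*^\beta$ and $k=\lceil\alpha\log_dN\rceil$, with fixed $\beta>0$ and $0<\alpha<1$. Then $\Gamma_k=N^{2\alpha-1-o(1)}$, and $r^{2k+1}d\to\infty$ whenever $\beta^2>\alpha$. Case 1 of Theorem 3 applies for $\alpha>1/2$, and case 2 for $\alpha>2/3$. This gives the last column of the table.

*The $\log_N$–$\log_N$ diagram.* Let $d=N^a$ and $r=N^{-b}$, with $0<a<1/3$ and $b>0$, and put $m=\lfloor1/a\rfloor$. By Theorem 2, one step succeeds for suitable $k$ and $\lambda$ if $b<b^*(a)$, and fails for all of them if $b>b^*(a)$, where
$$b^*(a)=\max\Big\{\frac a{2m+1},\ \frac{(m+1)a-1}{2m-1}\Big\}.$$
For example, $b^*(1/4)=1/28$, while the condition in [5] gives $b<1/56$.

## References

1. E. Abbe, A. S. Bandeira and G. Hall. Exact recovery in the stochastic block model. *IEEE Trans. Inform. Theory* 62 (2016).
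2. E. Abbe and C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609 (2015).
3. E. Abbe and C. Sandon. Recovering communities in the general stochastic block model without knowing the parameters. arXiv:1506.03729 (2015).
4. L. Adamyan, K. Efimov and V. Spokoiny. Adaptive nonparametric community detection. IRTG 1792 Discussion Paper 2019-006.
5. F. Besold and V. Spokoiny. Adaptive weights community detection. arXiv:2208.11994 (2022).
6. C. Gao, Z. Ma, A. Y. Zhang and H. H. Zhou. Achieving optimal misclassification proportion in stochastic block models. *J. Mach. Learn. Res.* 18 (2017).
7. L. Massoulié. Community detection thresholds and the weak Ramanujan property. arXiv:1311.3085 (2013).
8. E. Mossel, J. Neeman and A. Sly. Consistency thresholds for the planted bisection model. *Electron. J. Probab.* 21 (2016).
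9. L. Stephan and L. Massoulié. Robustness of spectral methods for community detection. arXiv:1811.05808 (2018).
10. R. Vershynin. *High-Dimensional Probability.* Cambridge University Press (2018).
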